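# On the Load of Decentralized Coded Caching with Random Linear Placement: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Tuninetti bounded the expected worst-case load of a decentralized caching system in which every user stores random linear combinations of the symbols of each file. Their upper bound is a linear program, and it meets their lower bounds in several regimes. This paper gives short, self-contained proofs of these bounds over any fixed finite field, as the file length grows. The proofs cover single-file demands. They also cover scalar linear function demands when each user applies one random matrix to all files. We show that some such restriction is necessary: with linear function demands and independent matrices for different files, the upper bound is false. The achievability proof needs no joint decomposition of the cache subspaces, and the harder converse bound needs only two requested files.

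## I. Introduction

In coded caching, introduced by Maddah-Ali and Niesen [1], a server fills the users' caches before the demands are known, and later sends messages that serve several users at once. Yu, Maddah-Ali and Avestimehr [2] removed the redundant messages from this delivery (referred to as YMA in the following). The resulting load is optimal under uncoded placement [2], [3]. Wan *et al.* [4] obtained the same load for Scalar Linear Function Retrieval (SLFR), in which a user may request a linear combination of the files.

In a decentralized system [5], the caches are filled independently. An example in [5] already considers caches made of random linear combinations, and shows that their small overlaps limit multicasting. Precoding with MDS codes was studied in [6], [7]. Algebraically designed placements for an unknown set of active users appear in the hotplug model; see [8].

The closest work is that of Ma and Tuninetti [9], who call the random linear placement of individual files 1-LinP. Their achievable load [9, Theorem 2] comes from decomposing each file, as in a Venn diagram, into linearly independent pieces indexed by sets of users. Such decompositions are delicate for three or more subspaces [10]. The constraints in [9] are derived as necessary conditions on the sizes of the pieces. To complete that argument, one must still show that the pieces exist and that those received by a user complement its cache. The converse [9, Theorem 3] consists of a genie-aided bound and a second bound. The latter is proved by combining two chains of submodular inequalities and evaluating several families of conditional ranks.

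### A. Contributions

We reprove both theorems for single-file demands, and for SLFR demands with one caching matrix per user. Remark 1 shows that the achievability theorem fails for SLFR demands with independent matrices across files.

- **Achievability.** We choose the piece for a set of users by looking at *the caches of those users only*. Any two sets are distinguished by some user, so a short induction gives all the linear independence that decoding needs (Lemma 3). No joint decomposition, large field or field extension is used.
- **Converse.** We let $s$ users request one file and one further user request another. The second bound of [9] then follows from the subadditivity of a single function.

The multicast delivery and the genie-aided bound are known [2]–[4], and the use of submodularity on subspaces follows [9], [10]. We include proofs of all of these ingredients.

### B. Paper Outline

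Section II gives the model. Sections III and IV state the achievability and the converse, and Sections V and VI prove them. Section VII concludes.

### C. Notation Convention

- $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $[x]^+=\max(x,0)$. We set $\binom ab=0$ if $b>a$.
- $\langle\mathbf M\rangle$ is the column space of $\mathbf M$.
- Entropies are in $q$-ary units and are computed for fixed caching matrices. Expectations are over the caching matrices.
- $x\approx y$ means that $\mathbb E|x-y|$ stays bounded as the file length $B$ grows. This relation is transitive and is preserved by finite sums, differences, minima and $[\cdot]^+$.

## II. Problem Formulation

Fix a prime power $q$, a number $N$ of files, a number $K$ of active users, and a memory ratio $\gamma\in[0,1]$. The system of [9] is as follows.

- **Library.** The files $F_1,\dots,F_N$ are independent and uniform in $\mathbb F_q^B$.
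- **Placement Phase.** User $k$ stores $Z_k=(\mathbf E_{k,n}^TF_n:n\in[N])$, where each $\mathbf E_{k,n}$ is uniform in $\mathbb F_q^{B\times\lfloor\gamma B\rfloor}$. Different users draw their matrices independently.
- **Delivery Phase.** User $k$ requests $W_k=\sum_n d_{k,n}F_n$. The demand matrix $\mathbf D=(d_{k,n})$ and the caching matrices are known to all. The server broadcasts a function $X$ of the files, of at most $RB$ symbols.
- **Decoding.** User $k$ must recover $W_k$ from $(X,Z_k)$.
- **Performance.** For given caching matrices, $R^\star$ is the least $R$ that suffices for every allowed demand. The expected worst-case load is $\Delta=\limsup_{B\to\infty}\mathbb E R^\star$.

We work with zero error. Allowing a vanishing error probability changes none of the results, since Fano's inequality then adds only $o(B)$ to each use of decodability in the lower bounds.

**Definition 1.** We consider two settings.

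- **(A) Single-file retrieval.** Every $W_k$ is one of the files. The $N$ matrices of a user may be independent, or have any other joint distribution.
- **(B) SLFR with one matrix per user.** The matrix $\mathbf D\in\mathbb F_q^{K\times N}$ is arbitrary, and $\mathbf E_{k,1}=\dots=\mathbf E_{k,N}$ for every $k$.

Throughout, we write

$$
\delta=1-\gamma,\qquad r=\min(K,N),\qquad \tau_s=[1-s\delta]^+,\qquad c(s)=\binom K{s+1}-\binom{K-r}{s+1}.
$$

We also let $\mathcal E_{k,n}=\langle\mathbf E_{k,n}\rangle$ and $\mathcal E_{S,n}=\bigcap_{k\in S}\mathcal E_{k,n}$, with $\mathcal E_{\emptyset,n}=\mathbb F_q^B$.

### A. The YMA Delivery

The next lemma is due to [2] for single files and to [4] for SLFR. We write the signed messages of [4] as a wedge product, a device also used for regenerating codes [11].

**Lemma 1.** *Let $s\in[0:K-1]$. For every $n\in[N]$ and every $s$-subset $S\subseteq[K]$, let $C_{n,S}\in\mathbb F_q^\ell$ be known to the server and to the users in $S$. Then a broadcast of $c(s)\ell$ symbols lets every user $k$ learn $\sum_n d_{k,n}C_{n,S}$ for all $s$-subsets $S\not\ni k$.*

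*Proof.* We treat each symbol position separately, so let $\ell=1$. Let $\mathbf d_n\in\mathbb F_q^K$ be the $n$-th column of $\mathbf D$. Let $\mathbf e_S$ be the wedge product of the standard basis vectors indexed by $S$, in increasing order. Put

$$
x=\sum_{n}\mathbf d_n\wedge\sum_{|S|=s}C_{n,S}\,\mathbf e_S .
$$

The coefficient of $\mathbf e_T$ in $x$ is $\sum_{j\in T}\pm\sum_n d_{j,n}C_{n,T\setminus\{j\}}$. For $T=S\cup\{k\}$, user $k$ knows every term with $j\ne k$, and the remaining term is the one it wants. So it suffices to convey $x$.

Choose a basis $\mathbf b_1,\dots,\mathbf b_K$ of $\mathbb F_q^K$, depending only on $\mathbf D$, such that all $\mathbf d_n$ lie in the span of $\mathbf b_1,\dots,\mathbf b_r$. Then $x$ is a combination of the $c(s)$ products $\mathbf b_T$ with $|T|=s+1$ and $T\cap[r]\neq\emptyset$. The server sends their coefficients. ∎

## III. Achievability with 1-LinP Placement

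### A. Preliminary Results

The first lemma is the standard fact that a random matrix has nearly full rank.

**Lemma 2.** *Let $\mathcal E$ be the column space of a uniform $B\times\lfloor\gamma B\rfloor$ matrix, and let $\mathcal U\subseteq\mathbb F_q^B$ be a random subspace independent of that matrix. Then*

$$
\dim(\mathcal U+\mathcal E)\approx\min(B,\ \dim\mathcal U+\gamma B),\qquad
\dim(\mathcal U\cap\mathcal E)\approx[\dim\mathcal U-\delta B]^+ .
$$

*Proof.* The kernel of a uniform $a\times b$ matrix with $a\ge b$ contains on average $(q^b-1)q^{-a}<1$ nonzero vectors, so its expected dimension is less than $1$. By transposition, a uniform matrix of any shape has expected rank within $1$ of full rank. Conditioning on $\mathcal U$ and applying this to the columns modulo $\mathcal U$ gives the first relation. Its case $\mathcal U=0$ gives $\dim\mathcal E\approx\gamma B$. The second relation follows from $\dim(\mathcal U\cap\mathcal E)=\dim\mathcal U+\dim\mathcal E-\dim(\mathcal U+\mathcal E)$. ∎

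Since $\tau_{s+1}=[\tau_s-\delta]^+$, adding one user at a time gives

$$
\dim\mathcal E_{S,n}\approx\tau_{|S|}B. \tag{1}
$$

The next lemma replaces the joint decomposition.

**Lemma 3.** *Fix a file $n$ and a family $\mathcal F$ of subsets of $[K]$. For each $S\in\mathcal F$, let $\mathcal V_S\subseteq\mathcal E_{S,n}$ be a subspace determined by $(\mathbf E_{j,n}:j\in S)$. If $\sum_{S\in\mathcal F}\dim\mathcal V_S\le\delta B$ always holds, then*

$$
\dim\sum_{S\in\mathcal F}\mathcal V_S\approx\sum_{S\in\mathcal F}\dim\mathcal V_S .
$$

*Proof.* We use induction on $|\mathcal F|$, the case $|\mathcal F|\le1$ being trivial. Otherwise, some user $j$ belongs to some but not all members of $\mathcal F$. Let

$$
\mathcal U=\sum_{S\in\mathcal F:\ j\notin S}\mathcal V_S,\qquad
\mathcal U'=\sum_{S\in\mathcal F:\ j\in S}\mathcal V_S .
$$

The space $\mathcal U$ is statistically independent of $\mathbf E_{j,n}$ and has dimension at most $\delta B$, so $\dim(\mathcal U\cap\mathcal E_{j,n})\approx0$ by Lemma 2. Since $\mathcal U'\subseteq\mathcal E_{j,n}$, we get $\dim(\mathcal U+\mathcal U')\approx\dim\mathcal U+\dim\mathcal U'$. Now apply the induction hypothesis to the two subfamilies. ∎

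### B. Example for $K=N=3$

Let $\gamma=3/5$ and drop the file index. Two caches share about $B/5$ dimensions of each file. Choose $\mathcal V_{\{i,j\}}$ of about that dimension in $\mathcal E_i\cap\mathcal E_j$, and choose $\mathcal V_{\{i\}}$ of dimension about $B/10$ in $\mathcal E_i$, in both cases without looking at any other cache. Lemma 1 delivers these pieces with load $1/5+3/10=1/2$.

User 1 receives the pieces indexed by $\{2\}$, $\{3\}$ and $\{2,3\}$. By Lemma 3, they span about $2B/5$ dimensions. They were chosen without looking at $\mathcal E_1$, so by Lemma 2 they complete that cache, up to a bounded expected number of symbols.

### C. Achievability by Linear Program

**Theorem 1** (the bound of [9, Theorem 2]). *In settings (A) and (B),*

$$
\Delta\le\min_{\lambda,\eta}\ \sum_{s=0}^{K-1}c(s)\,\eta_s, \tag{2}
$$

*where the minimum is subject to*

$$
\sum_{j=s}^K\binom{K-s}{j-s}\lambda_j\le\tau_s,\quad 0\le\eta_s\le\lambda_s\quad(s\in[0:K]),\qquad
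\sum_{s=0}^{K-1}\binom{K-1}s\eta_s=\delta. \tag{3}
$$

*More generally, $\Delta\le\sum_{s=0}^{K-1} c(s)\eta_s$ whenever*

$$
0\le\eta_s\le\tau_s\quad(s\in[0:K-1]),\qquad\sum_{s=0}^{K-1}\binom{K-1}s\eta_s=\delta. \tag{4}
$$

The constraints (3) give $\eta_s\le\lambda_s\le\tau_s$ and hence imply (4). It therefore suffices to prove the last assertion, which is done in Section V.

**Remark 1** (why Definition 1 is needed). Read literally, [9] allows SLFR demands together with independent matrices for different files. For that combination, (2) is false. Take $K=N=2$ and $\gamma=1/2$. The point $\lambda_1=\eta_1=1/2$, with all other variables zero, satisfies (3) and has value $1/2$. Let user 1 request $F_1+F_2$. It can compute $\mathbf v^T(F_1+F_2)$ from its cache exactly when $\mathbf v\in\mathcal E_{1,1}\cap\mathcal E_{1,2}$. By Lemma 2,

$$
R^\star B\ge H(F_1+F_2\mid Z_1)=B-\dim(\mathcal E_{1,1}\cap\mathcal E_{1,2})\approx B,
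$$

so $\Delta\ge1$.

## IV. Converse with 1-LinP Placement

**Theorem 2** (the bounds of [9, Theorem 3]). *Suppose that all single-file demands are allowed, and let the $N$ matrices of a user have any joint distribution. This includes (A), (B) and the setting of Remark 1. Then*

$$
\Delta\ge\Delta_1:=\sum_{t=1}^r[1-t\gamma]^+ .
$$

*If $K\ge3$ and $N\ge2$, then also, with $\rho_j=\min(j\gamma,1)$,*

$$
\Delta\ge\Delta_2:=r\delta-\frac{\tau_{K-1}-\tau_K}{K-1}-\sum_{j=3}^r(\rho_j-\gamma)-\sum_{j=3}^K\frac{\min(\gamma+\tau_{j-2},\delta)}{K-1}.
$$

In Section VI we obtain the second bound from the first and from the following simpler inequality, valid for $N\ge2$ and $s\in[K-1]$:

$$
\Delta\ge L_s:=\delta+\frac{[\delta-\tau_s]^+}{s}. \tag{5}
$$

For $K,N\ge2$, substituting the values below in (4) recovers [9, Table I]. Unlisted $\eta_s$ are zero.

| Memory ratio $\gamma$ | Choice in (4) | Load | Matching converse |
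|---|---|---|---|
| $[0,\frac1K]$ | $\eta_0=1-K\gamma,\ \eta_1=\gamma$ | $r-\gamma\frac{r(r+1)}2$ | $\Delta_1$ |
| $[\frac1K,\frac12]$ | $\eta_1=\frac{\delta}{K-1}$ | $\delta\frac{r(2K-r-1)}{2K-2}$ | $L_2$, if $K=3$ |
| $\frac t{t+1}$, $t\in[K-3]$ | $\eta_t=\delta/\binom{K-1}t$ | $\delta c(t)/\binom{K-1}t$ | none claimed |
| $[\frac{K-2}{K-1},\frac{K-1}K]$ | $\eta_{K-2}=\frac{\delta-\tau_{K-1}}{K-1},\ \eta_{K-1}=\tau_{K-1}$ | $2-\gamma\frac{2K-1}{K-1}$ | $L_{K-1}$ |
| $[\frac{K-1}K,1]$ | $\eta_{K-1}=\delta$ | $\delta$ | $\Delta_1$ |

Thus, in settings (A) and (B) with $N\ge2$, the load is determined for all $\gamma$ when $K\in\{2,3\}$. For larger $K$, it is determined when $\gamma\le\frac1K$ or $\gamma\ge\frac{K-2}{K-1}$.

## V. Proof of Achievability in Theorem 1

Let $\eta$ satisfy (4).

*Delivery Phase.* For $n\in[N]$ and $S\subsetneq[K]$ with $|S|=s$, consider the $B\times\lfloor\eta_sB\rfloor$ matrices whose columns lie in $\mathcal E_{S,n}$. Let $\mathbf V_{S,n}$ be the lexicographically first one of largest rank. It depends only on $\mathcal E_{S,n}$. By (1) and $\eta_s\le\tau_s$,

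$$
\operatorname{rank}\mathbf V_{S,n}=\min(\lfloor\eta_sB\rfloor,\ \dim\mathcal E_{S,n})\approx\eta_sB. \tag{6}
$$

Every user in $S$ can compute $C_{n,S}=\mathbf V_{S,n}^TF_n$. The server applies Lemma 1 for each $s\in[0:K-1]$.

*Decoding.* Fix a user $k$. In setting (A), let $n$ be the index of its requested file. In setting (B), the matrices do not depend on the file, and we take $n=1$. In both cases, the user has

$$
\sum_m d_{k,m}\mathbf E_{k,m}^TF_m=\mathbf E_{k,n}^TW_k
\qquad\text{and}\qquad
\sum_m d_{k,m}C_{m,S}=\mathbf V_{S,n}^TW_k\quad(S\not\ni k).
$$

It therefore knows $\mathbf v^TW_k$ for all $\mathbf v\in\mathcal U_{k,n}+\mathcal E_{k,n}$, where $\mathcal U_{k,n}=\sum_{S\not\ni k}\langle\mathbf V_{S,n}\rangle$.

By (4), the matrices $\mathbf V_{S,n}$ with $S\not\ni k$ have at most $\sum_s\binom{K-1}s\eta_sB=\delta B$ columns in total. Lemma 3 and (6) then give $\dim\mathcal U_{k,n}\approx\delta B$. The space $\mathcal U_{k,n}$ is determined by the matrices of the other users, so Lemma 2 gives

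$$
\varepsilon_{k,n}:=B-\dim(\mathcal U_{k,n}+\mathcal E_{k,n})\approx0 .
$$

This estimate holds for every pair $(k,n)$. The server sends the $\varepsilon_{k,n}$ missing linear combinations of the symbols of $W_k$ directly, and user $k$ recovers $W_k$.

*Performance.* For every allowed demand, the server sends at most

$$
B\sum_{s=0}^{K-1}c(s)\eta_s+\sum_{k\in[K]}\sum_{n\in[N]}\varepsilon_{k,n}
$$

symbols. The double sum does not depend on the demand and has bounded expectation. Hence $\mathbb ER^\star\le\sum_sc(s)\eta_s+O(1/B)$. ∎

## VI. Proof of Converse in Theorem 2

Fix the caching matrices. For each demand below, let $X$ be a valid broadcast with $H(X)\le R^\star B$. Users who are not mentioned request any file.

### A. $\Delta\ge\Delta_1$

This is the genie-aided argument of [2], [3]. Let user $k\in[r]$ request $F_k$, and put $Y=(\mathbf E_{k,n}^TF_n:k\le n\le r)$ and $G=(F_n:n>r)$. For $k\in[r]$, the cache $Z_k$ is a function of $(Y,G,F_1,\dots,F_{k-1})$. Hence $(X,Y,G)$ determines $F_1,\dots,F_r$ one after another, and

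$$
rB=H(F_1,\dots,F_r\mid G)\le H(X)+H(Y)\le R^\star B+\sum_{n=1}^r\min(n\gamma,1)B .
$$

Thus $R^\star\ge\Delta_1$.

### B. $\Delta\ge L_s$

Let users $1,\dots,s$ request $F_2$, and let user $s+1$ request $F_1$. For a subspace $\mathcal U\subseteq\mathbb F_q^B$, let $Y_{\mathcal U}$ consist of $F_2,\dots,F_N$ and all $\mathbf v^TF_1$ with $\mathbf v\in\mathcal U$. Put

$$
f(\mathcal U)=H(X\mid Y_{\mathcal U}).
$$

Since $H(Y_{\mathcal U})=(N-1)B+\dim\mathcal U$, the dimension formula gives $I(Y_{\mathcal U};Y_{\mathcal V}\mid Y_{\mathcal U\cap\mathcal V})=0$. Therefore

$$
f(\mathcal U\cap\mathcal V)-f(\mathcal U)=I(X;Y_{\mathcal U}\mid Y_{\mathcal U\cap\mathcal V})\le I(X,Y_{\mathcal V};Y_{\mathcal U}\mid Y_{\mathcal U\cap\mathcal V})=I(X;Y_{\mathcal U}\mid Y_{\mathcal V})\le f(\mathcal V). \tag{7}
$$

User $k\le s$ decodes $F_2$, and $Y_{\mathcal E_{k,1}}$ determines $(Z_k,F_2)$. So

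$$
f(\mathcal E_{k,1})\le H(X\mid Z_k,F_2)=H(X\mid Z_k)-H(F_2\mid Z_k)\le(R^\star-\delta)B. \tag{8}
$$

Now let $\mathcal U=\mathcal E_{[s],1}+\mathcal E_{s+1,1}$. Then $Y_{\mathcal U}$ determines $Z_{s+1}$, so $(X,Y_{\mathcal U})$ determines $F_1$. By (8) and (7),

$$
s(R^\star-\delta)B\ge\sum_{k=1}^sf(\mathcal E_{k,1})\ge f(\mathcal E_{[s],1})\ge f(\mathcal U)\ge H(F_1\mid Y_{\mathcal U})=B-\dim\mathcal U .
$$

By (1) and Lemma 2, $B-\dim\mathcal U\approx[\delta-\tau_s]^+B$. Taking expectations and letting $B\to\infty$ proves (5).

### C. $\Delta\ge\Delta_2$

It remains to compare formulas. Since $r\ge2$ and $\tau_{K-1}-\tau_K=\min(\tau_{K-1},\delta)$,

$$
\Delta_2=2\delta+\sum_{j=3}^r[1-j\gamma]^+-\frac{A}{K-1},\qquad
A=\min(\tau_{K-1},\delta)+\sum_{i=1}^{K-2}\min(\gamma+\tau_i,\delta).
$$

Note that $\tau_1=\gamma$, that $\tau_i=0$ for $i\ge2$ when $\gamma\le1/2$, and that the sum over $j$ vanishes when $\gamma\ge1/3$.

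*a) Case $\gamma\le1/3$.* Here $A=(K-1)\gamma$, so $\Delta_2=\Delta_1$.

*b) Case $1/3\le\gamma\le1/2$.* Here $A=\delta+(K-3)\gamma\ge(K-1)\delta/2$, so $\Delta_2\le3\delta/2=L_2$.

*c) Case $\gamma\ge1/2$.* Here $A=\min(\tau_{K-1},\delta)+(K-2)\delta$, so $\Delta_2=L_{K-1}$. ∎

## VII. Conclusion

We gave short proofs of the bounds of Ma and Tuninetti for single-file demands, and for SLFR demands with one caching matrix per user. For SLFR demands with independent matrices across files, the converse still holds but the achievability bound can fail. The exact load for $K\ge4$ and $\frac1K<\gamma<\frac{K-2}{K-1}$ is not determined here.
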